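\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{trace}

\title{Limits of Screening for the Perturbed-Node Joint Graphical Lasso with Three or More Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study screening for the perturbed-node joint graphical lasso of Mohan et al.\ (2014), that is, certifying before the fit that the estimated networks split into blocks. For the edge-based version of this estimator ($q=1$), an exact condition can be checked one entry at a time. We show that this fails for the node-based versions ($q>1$) with $K\ge3$ classes, even for the simplest question: given unit sample variances and equal sample sizes, is the solution diagonal?

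First, suppose that each of the $p$ nodes inspects a neighborhood of radius $o(\log p)$ in the thresholded covariance graph. In the worst case, such a condition overestimates the critical value of the fusion parameter by a constant factor. The best factor is exactly $(1+2^{1-1/q})/2$ when $K=3$. For $q\ge2$ and every $K$, it is within $2$ of $\frac12(K/2)^{1-1/q}$. We give closed-form conditions that achieve these upper bounds, whereas the existing sufficient condition has no finite factor.

Second, let $q\in\{2,\infty\}$ and fix $K\ge3$. A non-local method achieves the factor $1+\epsilon$ in $O(\epsilon^{-2}p^2\log p)$ operations, but distinguishing a diagonal solution from a connected one is as hard as linear programming. In particular, for $q=2$, an exact $O(p^2)$ condition would decide any system of linear inequalities with integer data and $N$ non-zero coefficients in $O(N^2)$ arithmetic operations.
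\end{abstract}

\section{Introduction}

A \emph{Gaussian graphical model} (GGM) represents $p$ variables as the nodes of a network, whose edges are the non-zero off-diagonal entries of the inverse covariance matrix. The network is often estimated by penalized likelihood, and a typical solver factors a $p\times p$ matrix at every iteration. \emph{Screening} avoids much of this work. One certifies from the sample covariances that the estimate will be block diagonal, and then fits each block by itself. For the graphical lasso, thresholding finds the blocks exactly in $O(p^2)$ operations.

Suppose now that gene expression is measured in $K$ subtypes of a tumor, and that the subtypes are thought to differ through a few genes. Mohan et al.\ (2014) developed the \emph{perturbed-node joint graphical lasso} (PNJGL) for such data. It has a sparsity parameter $\lambda_1$, a fusion parameter $\lambda_2$, and an exponent $q$. Differences between classes are penalized edge by edge if $q=1$, and node by node if $q>1$. Those authors gave a sufficient condition for a block-diagonal solution and, for $K=2$, necessary conditions. They noted that the two do not meet when $q>1$, and suggested tightening them as a route to faster computation.

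In this paper, we ask how far the sufficient condition can be improved when $K\ge3$. We concentrate on the case in which screening has the most to gain, namely when the solution is diagonal. With unit sample variances and equal sample sizes, this happens exactly when $\lambda_2$ is at least a critical value $\lambda_2^*$. A sufficient condition has \emph{factor} $\gamma$ if it holds whenever $\lambda_2\ge\gamma\lambda_2^*$. The condition of Mohan et al.\ has no finite factor. We consider two kinds of improvement.
\begin{enumerate}
\item \emph{Local conditions}, in which each node examines the data within distance $o(\log p)$ of itself. For $K=3$ and $q>1$, we find the best possible factor. It is $(1+\sqrt2)/2$ for $q=2$ and $3/2$ for $q=\infty$. For general $K$, the best factors for these two exponents are $\sqrt{K/8}+O(1)$ and $K/4+O(1)$. The lower bounds are unconditional, and the upper bounds come from formulas in which each node reads only its own rows.
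\item \emph{Arbitrary algorithms}, for fixed $K\ge3$ and $q\in\{2,\infty\}$. Every fixed factor above one can be reached in $O(p^2\log p)$ operations. The factor one is as hard to reach as linear programming. The same hardness applies to any rule that promises even one split whenever the solution is diagonal.
\end{enumerate}
Since an exact condition for general blocks would recognize diagonal solutions, both obstacles apply to it as well.

Section 2 reviews earlier work. Section 3 expresses $\lambda_2^*$ as the value of a routing problem. We treat local conditions in Section 4 and arbitrary algorithms in Section 5. Section 6 contains a discussion, and the appendices contain the proofs.

\section{Background on Screening for GGM Estimation}

\subsection{Screening for Edge-Based Penalties}

Witten et al.\ (2011) and Mazumder and Hastie (2012) showed that the graphical lasso estimate has the same connected components as the thresholded sample covariance matrix. Danaher et al.\ (2014) obtained exact conditions for the group graphical lasso, and for the fused graphical lasso with two classes. Yang et al.\ (2015) treated any number of classes fused in sequence, and Wang et al.\ (2026) treated fusion of all pairs of classes. The last result gives an exact condition for the fusion penalty that PNJGL uses when $q=1$. All of these conditions examine one position $(i,j)$ at a time.

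Computing a critical value such as $\lambda_2^*$ is closely related to evaluating a dual norm. This can be done by network flows for sums of overlapping $\ell_\infty$ norms (Mairal et al., 2010), and in nearly linear time for the sparse group lasso (Ndiaye et al., 2016).

\subsection{Screening for Node-Based Penalties}

Let $S^1,\dots,S^K$ be sample covariance matrices, with sample sizes $n_1,\dots,n_K$. Write $V_j$ for the $j$th column of a matrix $V$, and let $1/s+1/q=1$. The \emph{row-column overlap norm} of a symmetric matrix $\Delta$ is
\begin{equation}\label{rcon}
\Omega_q(\Delta)=\min_{V+V^T=\Delta}\ \sum_{j}\|V_j\|_q
=\max\big\{\langle\Lambda,\Delta\rangle:\ \Lambda=\Lambda^T,\ \|\Lambda_j\|_s\le\tfrac12\text{ for all }j\big\}.
\end{equation}
The second form is from Appendix A of Mohan et al.\ (2014), and its maximizers are the subgradients of $\Omega_q$ at $\Delta$. PNJGL minimizes
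\begin{equation}\label{pnjgl}
\sum_{k=1}^K n_k\big(-\log\det\Theta^k+\langle S^k,\Theta^k\rangle\big)
+\lambda_1\sum_{k=1}^K\|\Theta^k\|_1+\lambda_2\sum_{k<l}\Omega_q(\Theta^k-\Theta^l)
\end{equation}
over positive definite matrices. We assume throughout that $\lambda_1,\lambda_2>0$, so that the solution exists and is unique. Its \emph{graph} joins $i\ne j$ if $\hat\Theta^k_{ij}\neq0$ for some $k$.

The \emph{threshold graph} joins $i\ne j$ if $n_k|S^k_{ij}|>\lambda_1$ for some $k$. Mohan et al.\ (2014, Section 5) proved that (\ref{pnjgl}) separates over the components of this graph. We know of no stronger published sufficient condition for $K\ge3$ and $q>1$. The conditions of Tan et al.\ (2014) for the related hub graphical lasso also leave a gap.

We call the data \emph{standardized} if every $S^k$ has unit diagonal and the $n_k$ are equal. In that case we rescale $\lambda_1,\lambda_2$ and take $n_k=1$. Operation counts treat $K$ as fixed, and count an $s$th power as one operation.

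\section{Screening as a Routing Problem}

\subsection{Why Are Three Classes Harder Than Two?}

Take standardized data with $K=3$. Suppose that $S^1_{ij}=\lambda_1+d$ with $0<d\le\lambda_1$, and that $S^2_{ij}=S^3_{ij}=0$. At a diagonal solution, the $\ell_1$ subgradient cancels at most $\lambda_1$ of this entry. The excess $d$ must be passed to class 2 or class 3 through the fusion penalty, in proportions that we may choose.

By (\ref{rcon}), each node has a limited budget for each pair of classes. Symmetry forces nodes $i$ and $j$ to make the same choice, although they may be short of different budgets. When $K=2$ there is no choice to make. When $q=1$ the budgets are measured in the $\ell_\infty$ norm, so different entries do not compete.

\subsection{The Critical Value of the Fusion Parameter}

A \emph{routing} of $a\in\mathbb R^K$ is an array $f^{kl}=-f^{lk}$ such that $|a_k-\sum_l f^{kl}|\le\lambda_1$ for every $k$. For $B\subseteq[K]=\{1,\dots,K\}$, let
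\[
\delta(B)=\Big|\sum_{k\in B}a_k\Big|-|B|\lambda_1 .
\]
We call numbers $u^{kl}=u^{lk}\ge0$ \emph{admissible} for $a$ if
\begin{equation}\label{cut}
\sum_{k\in B,\ l\notin B}u^{kl}\ \ge\ \delta(B)\qquad\text{for all }B\subseteq[K].
\end{equation}
A routing with $|f^{kl}|\le u^{kl}$ exists if and only if $u$ is admissible. This is the cut criterion for feasible flows (Gale, 1957), applied to the complete graph on $[K]$ together with one more vertex, joined to every class with capacity $\lambda_1$. When all $u^{kl}$ are equal, (\ref{cut}) is the condition of Wang et al.\ (2026).

\begin{definition}
Let $A=(A^1,\dots,A^K)$ be symmetric matrices. Symmetric matrices $U^{kl}$ are \emph{admissible} for $A$ if, at each position $(i,j)$, their entries are admissible for $(A^1_{ij},\dots,A^K_{ij})$. Their \emph{loads} are the numbers $\|U^{kl}_j\|_s$. We let $\rho(A)$ be the minimum, over admissible $U$, of the largest load.
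\end{definition}

Routings of $A$ and their loads are defined in the same way, and give the same minimum. We set $\rho(A)=\infty$ if no admissible $U$ exists, which happens exactly when $|\sum_kA^k_{ij}|>K\lambda_1$ for some $(i,j)$.

\begin{lemma}\label{crit}
\begin{enumerate}
\item[(a)] For standardized data, the solution to (\ref{pnjgl}) is diagonal if and only if
\[
\lambda_2\ \ge\ \lambda_2^*:=2\rho(S^1-I,\dots,S^K-I).
\]
\item[(b)] For arbitrary data, let $\bar\Theta$ minimize (\ref{pnjgl}) subject to $\Theta^1=\dots=\Theta^K$, and let $A^k=n_k(S^k-\bar\Theta^{-1})$. Then $\rho(A)$ is finite, and the solution to (\ref{pnjgl}) is $(\bar\Theta,\dots,\bar\Theta)$ if and only if $\lambda_2\ge2\rho(A)$.
\end{enumerate}
\end{lemma}

\section{Local Screening Conditions}

\begin{definition}
In a \emph{test of radius $r$} for standardized data, each node $j$ passes or fails. The outcome is an arbitrary function of $j$, $p$, $\lambda_1$, $\lambda_2$, and the rows of $S^1,\dots,S^K$ indexed by the nodes within distance $r$ of $j$ in the threshold graph. The test is \emph{valid} if the solution is diagonal whenever all nodes pass. It has \emph{factor} $\gamma$ if all nodes pass whenever $\lambda_2\ge\gamma\lambda_2^*$.
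\end{definition}

For the partition into single nodes, the conditions of Section 2 are tests of radius zero. The condition of Mohan et al.\ has no finite factor. Indeed, if the entry of Section 3.1 is the only non-zero correlation, then $\lambda_2^*$ is finite, but their condition fails for every $\lambda_2$.

\subsection{Closed-Form Sufficient Conditions}

We first show how much is lost by choosing $U$ separately at each position.

\begin{theorem}\label{upper}
Let $1<q\le\infty$, and suppose that $\rho(A)<\infty$. Apply one of the following formulas at every position $(i,j)$, with $a=(A^1_{ij},\dots,A^K_{ij})$. The resulting matrices are admissible, and their loads are at most $\gamma\rho(A)$.
\begin{enumerate}
\item[(a)] For $K\ge2$, take
\[
u^{kl}=\max\Big\{0,\ \max_{0<|B|<K}\frac{\delta(B)}{|B|(K-|B|)}\Big\},\qquad \gamma=(K/2)^{1/s}.
\]
\item[(b)] For $K=3$, let $\delta_k=\max\{0,\ |a_k|-\lambda_1,\ |\sum_{l\ne k}a_l|-2\lambda_1\}$, and take
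\[
u^{kl}=\tfrac12\max\{\delta_k,\delta_l\},\qquad \gamma=\tfrac12(1+2^{1/s}).
\]
\item[(c)] For $K\ge2$ and $q\ge2$, let $d_k$ be the point of $[a_k-\lambda_1,a_k+\lambda_1]$ nearest to $\theta$, where $\theta$ is chosen so that $\sum_kd_k=0$. Take
\[
u^{kl}=|d_k-d_l|/K,\qquad \gamma=2+\tfrac12(K/2)^{1/s}.
\]
\end{enumerate}
\end{theorem}

With $A^k=S^k-I$, each formula gives a valid test of radius zero and factor $\gamma$ that takes $O(p^2)$ operations. Node $j$ passes if
\begin{equation}\label{test}
\Big|\sum_kA^k_{ij}\Big|\le K\lambda_1\ \text{ for all }i,
\qquad\text{and}\qquad
\|U^{kl}_j\|_s\le\lambda_2/2\ \text{ for all }k<l.
\end{equation}
The test can be applied to each component of the threshold graph separately. For $K=2$, formula (a) makes it exact.

\begin{remark}
The same formulas can certify larger blocks, for arbitrary data. The matrix $\bar\Theta$ in Lemma \ref{crit}(b) is a graphical lasso estimate. It can therefore be computed on the components of the graph $\{ij:|\sum_kn_kS^k_{ij}|>K\lambda_1\}$, which is a subgraph of the threshold graph. If (\ref{test}) holds at every node for the matrices $A^k$ of that lemma, then all $K$ estimates equal $\bar\Theta$ and have these blocks. The check succeeds once $\lambda_2$ is $\gamma$ times the smallest value at which the estimates coincide.
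\end{remark}

\subsection{A Lower Bound for All Local Conditions}

One might hope to do much better by letting each node look farther. The next result rules this out. For $K\ge3$, define
\[
\gamma_K=\frac{1+\kappa^{1/s}}2,\qquad\text{where }\ \kappa=\begin{cases}2&\text{if }K=3,4,\\ (K-2)/2&\text{if }K\ge5.\end{cases}
\]

\begin{theorem}\label{lower}
Let $K\ge3$, $1<q\le\infty$, and $1\le\gamma<\gamma_K$. There is a constant $c>0$ such that, for all large $p$, no valid test of radius at most $c\log p$ has factor $\gamma$. This remains true if the inputs are restricted to standardized matrices with eigenvalues in $[1/2,3/2]$.
\end{theorem}

Note that $\gamma_K>1$, and that $\gamma_K\ge\frac12(K/2)^{1/s}$ because $t^{1/s}$ is subadditive. Theorems \ref{upper} and \ref{lower} thus show that the best factor for tests of radius $o(\log p)$ is exactly $\frac12(1+2^{1/s})$ when $K=3$. For $q\ge2$ and every $K$, it lies between $\frac12(K/2)^{1/s}$ and $\frac12(K/2)^{1/s}+2$.

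The same construction shows that local decisions can leave a very large block. An \emph{edge rule of radius $r$} keeps or discards each edge of the threshold graph, and returns the components formed by the kept edges. Each decision depends on $p,\lambda_1,\lambda_2$ and on the rows indexed by the nodes within distance $r$ of the ends of the edge, and is unchanged by relabeling the nodes. The rule is \emph{valid} if the solution is always block diagonal on the returned partition. The rule of Mohan et al.\ keeps every edge.

\begin{corollary}\label{giant}
Fix $K,q,\gamma$ as in Theorem \ref{lower}, and fix $r$ and $\eta>0$. For every valid edge rule of radius $r$, there are arbitrarily large standardized instances with $\lambda_2\ge\gamma\lambda_2^*$ on which the rule returns a block of at least $p^{1-\eta}$ nodes.
\end{corollary}

The proofs compare a graph of large girth with a tree that looks the same locally. We borrow this method from distributed computing, where Flor\'een et al.\ (2008) used it to obtain tight bounds for max-min linear programs.

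\section{Non-Local Screening Conditions}

We now allow any algorithm, and consider the two node-based exponents proposed by Mohan et al., $q=2$ and $q=\infty$.

\subsection{Approximate Screening}

A standard application of multiplicative weights (Arora et al., 2012) passes the barrier of Theorem \ref{lower}.

\begin{proposition}\label{mwu}
Fix $K$ and $q\in\{2,\infty\}$, and let $0<\epsilon\le1$. For standardized data, there is an algorithm using $O(\epsilon^{-2}p^2\log p)$ arithmetic operations that accepts only if the solution is diagonal, and that accepts whenever $\lambda_2\ge(1+\epsilon)\lambda_2^*$.
\end{proposition}

\subsection{Exact Screening}

Consider a system $Cx\le b$ in real unknowns, with integer data of total bit length $L$. Suppose that $C$ has $N$ non-zero entries, and no zero row or column.

\begin{theorem}\label{lp}
Fix $K\ge3$. Suppose that $q=2$, or that $q=\infty$ and the entries of $C$ lie in $\{0,\pm1\}$. With $O(N)$ arithmetic operations on rationals of $O(L)$ bits, one can construct a standardized PNJGL instance with the following properties.
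\begin{enumerate}
\item[(a)] It has $p=O(N)$ nodes. Each $S^k$ has $O(N)$ non-zero entries, and eigenvalues in $[1/2,3/2]$.
\item[(b)] If $Cx\le b$ is feasible, then the solution is diagonal.
\item[(c)] If $Cx\le b$ is infeasible, then the graph of the solution is connected.
\end{enumerate}
\end{theorem}

For $q=\infty$, any integer system can be put in the required form with $N=O(L)$. One writes the coefficients in binary and introduces variables for $2x_\nu,4x_\nu,\dots$.

\begin{corollary}
Fix $K\ge3$ and $q=2$. Suppose that an algorithm uses $O(p^2)$ arithmetic operations and always returns a partition on which the PNJGL solution is block diagonal. Suppose also that it returns at least two blocks whenever $p\ge2$ and the solution is diagonal. Then feasibility of $Cx\le b$ can be decided in $O(N^2)$ arithmetic operations, independently of $L$.
\end{corollary}

Indeed, on the instance of Theorem \ref{lp}, the algorithm finds a split if and only if the system is feasible. We know of no linear programming method with such a bound. Recent methods either take matrix multiplication time, with further dependence on the accuracy (arXiv:2612.24403), or are strongly polynomial with a much larger exponent (arXiv:2612.15390).

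Several structured problems are known to encode all linear programs. These include two-commodity flow (Itai, 1978; Ding et al., 2022) and optimization over the local marginal polytope (Pr\r{u}\v{s}a and Werner, 2015). The closest precedent is the theorem of De Loera and Onn (2006) on three-way transportation problems with three layers, which closely resemble our routing problem for $K=3$ and $q=\infty$. Here we must also handle curved budgets, a single parameter $\lambda_2$ shared by all nodes, and the connectedness of the estimate.

\section{Discussion}

With three or more classes, the sufficient condition of Mohan et al.\ can be improved from an unbounded factor to a constant one, as a test for a diagonal solution with standardized data. We have found the best constant for local tests when $K=3$, and up to an additive $2$ for every $K$ when $q\ge2$. For $q\in\{2,\infty\}$, global computation brings the factor arbitrarily close to one, while an exact condition would solve linear programs.

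Several questions remain.
\begin{itemize}
\item For $K\ge4$, we do not know the exact value of the best local factor.
\item Theorem \ref{lp} is a reduction, not an unconditional bound on running time. Its instances have $\lambda_2$ very close to $\lambda_2^*$, as Proposition \ref{mwu} leads one to expect.
\item Our lower bounds concern the worst case. The loss of (\ref{test}) on sampled data may be smaller.
\item Our sufficient conditions do not split a component of the threshold graph on which the $K$ estimates differ. We have also not studied the co-hub formulation of Mohan et al.
\end{itemize}

\appendix

\section{Proof of Lemma \ref{crit}}

Matrices $\Theta^1,\dots,\Theta^K$ solve (\ref{pnjgl}) if and only if
\begin{equation}\label{kkt}
n_k\big(S^k-(\Theta^k)^{-1}\big)+\lambda_1\Gamma^k+\lambda_2\sum_{l\ne k}\Lambda^{kl}=0\qquad\text{for all }k,
\end{equation}
where $\Gamma^k$ is a symmetric subgradient of $\|\cdot\|_1$ at $\Theta^k$, and $\Lambda^{kl}=-\Lambda^{lk}$ is a subgradient of $\Omega_q$ at $\Theta^k-\Theta^l$. If the $\Theta^k$ coincide, then the only restriction on the symmetric matrices $F^{kl}=-\lambda_2\Lambda^{kl}$, besides $F^{kl}=-F^{lk}$, is that their loads are at most $\lambda_2/2$.

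(a) Among diagonal matrices, the choice $\Theta^k=I/(1+\lambda_1)$ uniquely minimizes the first two sums in (\ref{pnjgl}) taken together, and it makes the third vanish. So it is the only candidate. At this point $\Gamma^k$ has unit diagonal, and its other entries are arbitrary in $[-1,1]$. The diagonal equations in (\ref{kkt}) hold with $F^{kl}_{jj}=0$. The others say that $F$ is a routing of $(S^k-I)_k$.

(b) By optimality of $\bar\Theta$, the matrix $\bar\Gamma=-\sum_kA^k/(K\lambda_1)$ is a subgradient of $\|\cdot\|_1$ at $\bar\Theta$. In particular, $\rho(A)<\infty$. If (\ref{kkt}) holds at $(\bar\Theta,\dots,\bar\Theta)$, then $F$ is a routing of $A$, and so $\lambda_2\ge2\rho(A)$.

Conversely, take a routing $F$ with loads at most $\lambda_2/2$, and put $\Gamma^k=(\sum_lF^{kl}-A^k)/\lambda_1$. These matrices have entries in $[-1,1]$, and their average is $\bar\Gamma$. Where $\bar\Theta_{ij}\ne0$, the average equals $\sgn\bar\Theta_{ij}$, so every $\Gamma^k_{ij}$ does too. Hence each $\Gamma^k$ is a subgradient, and (\ref{kkt}) holds. \qed

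\section{Proof of Theorem \ref{upper}}

Fix a routing of $A$ with loads at most $\rho=\rho(A)$. Write $g$ for its value at position $(i,j)$, and let $\|g\|_s^s=\sum_{k<l}|g^{kl}|^s$. In each case we bound $u$ in terms of $g$, and then take the $\ell_s$ norm over $i$ with $j$ fixed. The norm of $|g^{kl}|$ is at most $\rho$, and that of $\|g\|_s$ is at most $\binom K2^{1/s}\rho$. Since $\rho<\infty$, condition (\ref{cut}) holds for $B=[K]$.

(a) Admissibility is immediate. Each ratio in the formula is at most the average of $|g^{kl}|$ over a cut containing at least $K-1$ pairs. Thus $u^{kl}\le(K-1)^{-1/s}\|g\|_s$, and the loads are at most $(K/2)^{1/s}\rho$.

(b) Let $\{k,l,m\}=[3]$. Every proper cut isolates one class, so (\ref{cut}) reads $u^{kl}+u^{km}\ge\delta_k$. The formula satisfies this condition. So does $|g|$, and therefore
\[
2u^{kl}\le|g^{kl}|+\max\{|g^{km}|,|g^{lm}|\}.
\]
The two terms on the right have norms at most $\rho$ and $2^{1/s}\rho$.

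(c) A suitable $\theta$ exists because $|\sum_ka_k|\le K\lambda_1$. The array $f^{kl}=(d_k-d_l)/K$ satisfies $\sum_lf^{kl}=d_k$. It is therefore a routing, and $u$ is admissible.

Put $d'_k=\sum_lg^{kl}$. These numbers lie in the same intervals as the $d_k$, and they also sum to zero. After changing all signs if necessary, we may assume that $\theta\ge0$. Then $d_k\ge\min\{0,d'_k\}$. With $\omega=\max\{0,\max_k(d_k-|d'_k|)\}$, we obtain
\begin{equation}\label{dd}
|d_k-d_l|\le|d'_k|+|d'_l|+\omega .
\end{equation}

Suppose that $\omega>0$ is attained at $k$. Then $d_k>d'_k$, so $d_k$ is not the lower end of its interval, and $\omega\le d_k\le\theta$. Let $B=\{l:d'_l>d_l\}$. As the two vectors have equal sums,
\[
\sum_{l\in B}(d'_l-d_l)\ge d_k-d'_k\ge\omega.
\]
For $l\in B$, the point $d_l$ is not the upper end of its interval, so $d_l\ge\theta\ge\omega$. By H\"older's inequality,
\[
(|B|+1)\,\omega\le\sum_{l\in B}d'_l=\sum_{l\in B,\ m\notin B}g^{lm}\le(|B|K)^{1/q}\|g\|_s .
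\]
For $q\ge2$ we have $|B|^{1/q}\le(|B|+1)/2$. Hence $\omega\le\frac12K^{1/q}\|g\|_s$. By (\ref{dd}), every load is at most
\[
\frac1K\Big(2(K-1)+\tfrac12K^{1/q}(K^2/2)^{1/s}\Big)\rho\ \le\ \Big(2+\tfrac12(K/2)^{1/s}\Big)\rho .
\]
This completes the proof. \qed

\section{Proofs of Theorem \ref{lower} and Corollary \ref{giant}}

\subsection{The Instances}

Each node will have a \emph{type}, and each type \emph{owns} some pairs of classes. To any two distinct types $t,t'$ we attach a set $B_{tt'}=B_{t't}$ of $K-2$ classes.
\begin{itemize}
\item If $K=3$, there are three types, each owning a different pair. The set $B_{tt'}$ consists of the class common to the two pairs.
\item If $K=4$, there are three types, each owning a different perfect matching of $[4]$. The set $B_{tt'}$ is a fixed pair from the third matching.
\item If $K\ge5$, the types are the classes, and $t$ owns the pairs containing $t$. We set $B_{tt'}=[K]\setminus\{t,t'\}$.
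\end{itemize}
A pair \emph{crosses} $B$ if it has exactly one member in $B$. The following two facts are read off from the definitions.
\begin{enumerate}
\item[(i)] Each class in $B_{tt'}$ lies in two crossing pairs. One is owned by $t$ and not by $t'$, and the other by $t'$ and not by $t$.
\item[(ii)] Fix $t$. A pair owned by $t$ crosses $B_{tt'}$ for exactly $\alpha$ types $t'$, and any other pair does so for exactly $\beta$ types. Here $(\alpha,\beta)=(2,1)$ if $K\le4$, and $(\alpha,\beta)=(K-2,2)$ otherwise. Thus $\alpha/\beta=\kappa$.
\end{enumerate}

Fix a large integer $D$. A \emph{typed graph} is a simple graph in which adjacent nodes have different types, and each node has at most $D$ neighbors of each other type. It is \emph{full} if all these numbers equal $D$.

Let $\lambda_1=1/(4KD)$ and $d=\lambda_1/K$. Given a typed graph, set $S^k_{jj}=1$. Set $S^k_{ij}=\lambda_1+d$ if $ij$ is an edge between types $t,t'$ and $k\in B_{tt'}$. All other entries are zero. The threshold graph is then the given graph. The off-diagonal entries in a row sum to at most $1/2$, so the eigenvalues lie in $[1/2,3/2]$. Isolated nodes do not affect $\lambda_2^*$.

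\subsection{Full Graphs and Forests}

Take a full graph and any admissible $U$. On an edge with set $B$, condition (\ref{cut}) says that the $2|B|$ crossing pairs carry a total of at least $|B|d$. By convexity, the average of their $s$th powers is at least $(d/2)^s$.

Charge each of these terms to the end of the edge that owns the pair, which is unique by (i). By (ii), each node receives exactly $\alpha D$ terms for each pair that it owns. Some load is therefore at least $(\alpha D)^{1/s}d/2$, and
\begin{equation}\label{full}
\lambda_2^*\ \ge\ d(\alpha D)^{1/s}\qquad\text{for a full graph.}
\end{equation}

Now take a typed forest, and root each tree. Let $x=1/(1+\kappa^{1/s})$, so that $\alpha x^s=\beta(1-x)^s$. On each edge, let every class in $B$ send $xd$ along the crossing pair owned by the parent, and $(1-x)d$ along the other. A class outside $B$ receives at most $Kd=\lambda_1$, so this is a routing.

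By (ii), the edges from a node to its children contribute at most $(\alpha D)^{1/s}xd$ to any of its loads. The edge to its parent adds at most $d$. Hence
\begin{equation}\label{tree}
\lambda_2^*\ \le\ 2d\big((\alpha D)^{1/s}x+1\big)\qquad\text{for a forest.}
\end{equation}

Since $s<\infty$, the ratio of these two bounds tends to $1/(2x)=\gamma_K$ as $D\to\infty$. Let $\lambda_2$ be $\gamma$ times the bound in (\ref{tree}), and take $D$ so large that $\lambda_2$ is below the bound in (\ref{full}). Then every forest has $\lambda_2\ge\gamma\lambda_2^*$, while no full graph has a diagonal solution.

\subsection{Full Graphs of Large Girth}

Consider the multigraph on the types with $D$ parallel edges between any two types. Let $\Delta\ge3$ be its number of edges. For each $g\ge3$, there is a $\Delta$-regular graph of girth at least $g$ with at most $4\Delta^g$ vertices (Erd\H{o}s and Sachs, 1963). Its bipartite double cover also has girth at least $g$, and is a disjoint union of $\Delta$ perfect matchings. Regard these as involutions $\pi_e$, indexed by the edges of the multigraph.

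Define a graph $G$ on the pairs $(t,v)$, where $t$ is a type and $v$ is a vertex of the double cover. Join $(t,v)$ to $(t',\pi_e(v))$ for every edge $e$ between $t$ and $t'$. This graph is full. Distinct neighbors of a node have distinct second coordinates, so a cycle in $G$ projects to a closed walk without backtracking. Thus $G$ has girth at least $g$, and it has at most $8K\Delta^g$ nodes.

\subsection{Completing the Proofs}

For Theorem \ref{lower}, take $g=2r+4$. If $r\le c\log p$ with $c$ small and $p$ large, then $G$ has at most $p$ nodes. Add isolated nodes until there are exactly $p$. The solution is not diagonal, so a valid test fails at some node $j$.

Delete every edge that has no end within distance $r$ of $j$. By the girth bound, a forest remains. The rows seen by $j$ are unchanged, so $j$ still fails, although now $\lambda_2\ge\gamma\lambda_2^*$. The test therefore does not have factor $\gamma$.

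For Corollary \ref{giant}, consider a typed tree of depth $R$ in which every node at depth less than $R$ has $D$ neighbors of each other type. Its size $p\le(KD)^{R+1}$ does not depend on the type of the root. For large $R$, we can pad $G$ to $p$ nodes. A valid rule keeps some edge of $G$, say between types $t$ and $t'$. Give the root of the tree type $t$.

Up to relabeling, every tree edge between types $t,t'$ with both ends at depth at most $R-r-1$ sees the same rows as the kept edge of $G$. It is therefore kept. The block containing the root has at least $(D-1)^{R-r-1}$ nodes. This exceeds $p^{1-\eta}$ if we take first $D$ and then $R$ large enough. \qed

\section{Proof of Proposition \ref{mwu}}

Let $P=\binom K2$, and let $c$ range over pairs of classes. At each position, put $\bar\delta_{ij}=\max_B\delta(B)\ge0$. Let $\mathcal U$ be the set of admissible $U$ with $U^c_{ij}\le\bar\delta_{ij}$ for all $i,j,c$. The algorithm rejects if $\mathcal U$ is empty.

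Otherwise, define $g_{jc}(U)=(2\|U^c_j\|_s/\lambda_2)^s$. Set $\eta=\epsilon/4$ and $T=\lceil P^2\eta^{-2}\ln(pP)\rceil$, and start with weights $w_{jc}=1$. In round $t=1,\dots,T$, choose $U_t\in\mathcal U$ to minimize $\sum w_{jc}g_{jc}$. Then multiply each $w_{jc}$ by $1+\eta g_{jc}(U_t)/P^2$. The minimization separates over positions into linear or strictly convex quadratic programs of constant size, so a round takes $O(p^2)$ operations.

The algorithm accepts if the average of the $U_t$ has loads at most $\lambda_2/2$. This average is admissible, so acceptance implies a diagonal solution.

Suppose that $\lambda_2\ge2(1+\epsilon)\rho$. Truncating an optimal $U$ at $\bar\delta_{ij}$ preserves (\ref{cut}), and gives $U_*\in\mathcal U$ with $g_{jc}(U_*)\le1/(1+\epsilon)\le1-2\eta$. Moreover, $\bar\delta_{ij}\le\sum_c(U_*^c)_{ij}$. Every member of $\mathcal U$ thus has loads at most $P\rho$, so that $0\le g_{jc}\le P^2$ on $\mathcal U$. Comparing one final weight with the sum of all final weights gives
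\[
(1+\eta)^{\sum_tg_{jc}(U_t)/P^2}\ \le\ pP\exp\big(\eta(1-2\eta)T/P^2\big).
\]
Since $\ln(1+\eta)\ge\eta/(1+\eta)$, we get $T^{-1}\sum_tg_{jc}(U_t)\le(1+\eta)(1-\eta)\le1$. By convexity of $g_{jc}$, the algorithm accepts. \qed

\section{Proof of Theorem \ref{lp}}

Here $s\in\{1,2\}$. We first describe a family of PNJGL instances, and then encode $Cx\le b$ in it.

\subsection{Splitting Problems}

Divide the classes into the groups $\{1\}$, $\{2\}$ and $\{3,\dots,K\}$. Call the three pairs of groups \emph{colors}, and number them $1,2,3$ modulo $3$. A pair of classes from different groups has the corresponding color. Let $R_c\in\{1,K-2\}$ be the number of pairs of color $c$.

A \emph{splitting problem} consists of a number $\zeta>0$ and a simple graph on $p$ nodes, in which each edge $e$ has two distinct colors and a weight $d_e\in(0,2K]$. A \emph{splitting} writes each $d_e$ as a sum of two nonnegative numbers $u_{e,c}$, one for each color of $e$. For the third color, we put $u_{e,c}=0$. A \emph{slot} is a node $j$ together with a color $c$. The splitting \emph{respects} this slot if
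\[
\Big(\sum_{e\ni j}u_{e,c}^s\Big)^{1/s}\le(1+\zeta)R_c .
\]
We call the left side the load of the slot. The problem is \emph{solvable} if some splitting respects all slots. A slot is \emph{critical} if some splitting respects all the other slots.

The associated instance has $\lambda_1=1/(4p)$ and $\lambda_2=2h(1+\zeta)$, where $h=\lambda_1/(2K)$. For an edge $e=ij$, let $B_e$ be the group common to its two colors, and set
\[
S^k_{ij}=\lambda_1+hd_e/|B_e|\qquad\text{for }k\in B_e .
\]
The diagonal entries are one, and all other entries are zero. Off-diagonal entries are at most $1/(2p)$, so the eigenvalues lie in $[1/2,3/2]$.

\begin{lemma}\label{split}
\begin{enumerate}
\item[(a)] The PNJGL solution is diagonal if and only if the splitting problem is solvable.
\item[(b)] Suppose that the problem is not solvable. Let $ij$ be an edge such that, for each of its colors $c$, at least one of $(i,c)$ and $(j,c)$ is critical. Then $i$ and $j$ lie in the same component of the graph of the solution.
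\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given a splitting, send $hu_{e,c}/R_c$ out of $B_e$ along each pair of color $c$, for both colors of $e$. Each class in $B_e$ sends $hd_e/|B_e|$, and every other class receives at most $hd_e\le\lambda_1$. This defines a routing $F$ with zero diagonal. If the splitting respects $(j,c)$, then $\|F^{kl}_j\|_s\le\lambda_2/2$ for every pair of color $c$.

Conversely, take an admissible $U$ with loads at most $\lambda_2/2$. For each color $c$ of $e=ij$, let $u_{e,c}$ be the sum of $U^{kl}_{ij}/h$ over the pairs of color $c$. By (\ref{cut}) for $B_e$, the two numbers sum to at least $d_e$. Decrease them until equality holds. The triangle inequality shows that all slots are respected. Part (a) now follows from Lemma \ref{crit}(a).

(b) By uniqueness and symmetry, $\hat\Theta^3=\dots=\hat\Theta^K$. For $k<l$, choose a minimizer $V^{kl}$ in (\ref{rcon}) for $\hat\Theta^k-\hat\Theta^l$. Use the same matrix for all pairs of one color, and use zero within the third group. Call $(j,c)$ \emph{active} if column $j$ of the matrix for color $c$ is non-zero.

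We claim that every critical slot is active. If not, then some splitting respects all active slots. Let $F$ be its routing, and write $S^k-I=\sum_lF^{kl}+E^k$. Here $E^k$ has zero diagonal, and its entries are bounded by $\lambda_1$ in absolute value. We have
\begin{align*}
\sum_k\langle S^k-I,\hat\Theta^k\rangle
&=2\sum_{k<l}\langle F^{kl},V^{kl}\rangle+\sum_k\langle E^k,\hat\Theta^k\rangle\\
&\ge-\lambda_2\sum_{k<l}\Omega_q(\hat\Theta^k-\hat\Theta^l)-\lambda_1\sum_k\sum_{i\ne j}|\hat\Theta^k_{ij}| .
\end{align*}
The optimal value of (\ref{pnjgl}) is thus at least $\sum_k(-\log\det\hat\Theta^k+(1+\lambda_1)\tr\hat\Theta^k)$. This in turn is at least the value of (\ref{pnjgl}) at $\Theta^k=I/(1+\lambda_1)$. By uniqueness the solution is diagonal, which contradicts (a). The claim follows.

Now suppose that the ends of $e=ij$ lie in different components. Then every $\hat\Theta^k$ and its inverse vanish at $(i,j)$. Sum this entry of (\ref{kkt}) over $k\in B_e$. Terms within the group cancel, and $S^k_{ij}>\lambda_1$. So $\Lambda^{kl}_{ij}\ne0$ for some pair $k<l$ that has a color $c$ of $e$. By the claim, we may assume that $(j,c)$ is active.

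Drop the superscript $kl$. Since $\langle\Lambda,V+V^T\rangle=\sum_m\|V_m\|_q$, H\"older's inequality $2\langle\Lambda_m,V_m\rangle\le\|V_m\|_q$ is an equality in every column $m$. For $q\in\{2,\infty\}$, equality with $V_j\ne0$ and $\Lambda_{ij}\ne0$ forces $\Lambda_{ij}V_{ij}>0$. In the same way, column $i$ gives $\Lambda_{ij}V_{ji}\ge0$. Therefore $\hat\Theta^k_{ij}-\hat\Theta^l_{ij}=V_{ij}+V_{ji}\ne0$, a contradiction.
\end{proof}

\subsection{A Network of Linear Inequalities}

Let $C$ have $m$ rows, and put
\[
H=\prod_{\mu=1}^m\Big(1+|b_\mu|+\sum_\nu|C_{\mu\nu}|\Big).
\]
This bounds the absolute value of every minor of $[C\ b]$. By Cramer's rule, a feasible system has a solution with $\|x\|_\infty\le H$. By Farkas' lemma and Cramer's rule, an infeasible system has a vector $\xi$ with
\begin{equation}\label{farkas}
0\le\xi_\mu\le H,\qquad \xi^TC=0,\qquad \xi^Tb=-1 .
\end{equation}

Add a variable $x_0$ with coefficient $C_{\mu0}=-1$ in every row, and then add a row $0$ that reads $x_0\le0$. This does not change feasibility. The enlarged system has $N'=N+m+1$ non-zero coefficients. Without row $0$, it is solved by setting $x_0=H$ and all other variables to zero.

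We build a graph in which each edge $e$ carries a variable $y_e$ and has a \emph{plus color} and a \emph{minus color}. Its coefficient $\alpha_{e,c}$ is $+1$ for the plus color and $-1$ for the minus color, unless stated otherwise. For a slot $(j,c)$, let $\ell_{j,c}(y)=\sum\alpha_{e,c}y_e$, summed over the edges at $j$ that have color $c$. We impose inequalities on some of the slots.
\begin{enumerate}
\item For each non-zero $C_{\mu\nu}$, create a \emph{copy node} with one edge of each kind $c=1,2,3$. An edge of kind $c$ has plus color $c$ and minus color $c+1$. Impose $\ell_{j,c}\le0$ for all three colors. In terms of kinds, these read $y_c\le y_{c-1}$, and so they force the three variables to agree.
\item Join the copy nodes of each variable $x_\nu$ in a path, using edges of kinds $1$ and $2$ alternately. The two unused edges of these kinds end at new leaves. All edges at these copy nodes represent $x_\nu$.
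\item The edge of kind $3$ at the copy node for $C_{\mu\nu}$ ends at a new \emph{relay node}. Join the relay to a \emph{row node} for $\mu$. This new edge has plus color $2$, with coefficient $|C_{\mu\nu}|$. Its minus color $c$ is $3$ if $C_{\mu\nu}>0$, and $1$ otherwise. At the relay, impose $\ell_{j,c}\le0$. This reads $\sgn(C_{\mu\nu})x_\nu\le y'_{\mu\nu}$, where $y'_{\mu\nu}$ is the variable of the new edge.
\item At the row node for $\mu$, impose $\ell_{j,2}\le b_\mu$. For $\mu\ge1$, this reads $\sum_\nu|C_{\mu\nu}|y'_{\mu\nu}\le b_\mu$.
\item Let $z$ be the row node for row $0$, and let $z'$ be its relay. Join $z$ to a new leaf by an edge with variable $y''$, plus color $1$ and minus color $2$. Impose $\ell_{z,1}\le0$.
\end{enumerate}
We call $(z',3)$, $(z,2)$ and $(z,1)$ the \emph{key slots}. Their inequalities form the chain $x_0\le y'_{00}\le y''\le0$.

Below we add two nodes for each slot that carries an inequality. Let $p=O(N)$ be the resulting number of nodes, and put
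\[
M=H+p+K,\qquad\varepsilon=M^{-5}.
\]
Note that $M\ge2N'+4\ge10$. The network has the following properties.
\begin{enumerate}
\item[(N1)] If $Cx\le b$ is feasible, then all the inequalities have a common solution with $|y_e|\le M$.
\item[(N2)] If any one key inequality is omitted, then the rest have a solution with $|y_e|\le M$.
\item[(N3)] If some $y$ violates every inequality by at most $\varepsilon$, then $Cx\le b$ is feasible.
\end{enumerate}

For (N1), take a solution with $\|x\|_\infty\le H$, and set $x_0=y''=0$ and $y'_{\mu\nu}=\sgn(C_{\mu\nu})x_\nu$. For (N2), use $x_0=H$ and $x_\nu=0$ for $\nu\ge1$, with the same formula for $y'_{\mu\nu}$ when $\mu\ge1$. Let the chain drop from $H$ to $0$ at the omitted inequality.

For (N3), the variables at a copy node differ by at most $2\varepsilon$. So all copies of a variable are within $2N'\varepsilon$ of the first one, which we call $x_\nu$. For $\mu\ge1$ we obtain
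\[
\sum_{\nu\ge1}C_{\mu\nu}x_\nu-x_0\le b_\mu+\varepsilon+H(2N'+1)\varepsilon,
\qquad x_0\le(2N'+3)\varepsilon .
\]
Each original row is therefore violated by at most $2M^2\varepsilon$. A vector as in (\ref{farkas}) would give $0\le-1+2mHM^2\varepsilon\le-1+2/M$, which is false.

\subsection{From the Network to a Splitting Problem}

Let $\tau=M^{-12}$ and $\zeta=\tau^8$. Give a network edge with colors $c,c'$ the weight $\tau(|\alpha_{e,c}|+|\alpha_{e,c'}|)$. Every splitting of this weight has the form
\begin{equation}\label{param}
u_{e,c}=\tau|\alpha_{e,c}|+\tau^2\sgn(\alpha_{e,c})\,y_e
\end{equation}
for a real number $y_e$, and every $y_e$ with $|y_e|\le M$ gives a splitting. Summing over the network edges of color $c$ at $j$, we find
\begin{equation}\label{expand}
\sum u_{e,c}^s=\tau^s\sum|\alpha_{e,c}|^s+s\tau^{s+1}\ell_{j,c}(y)+(s-1)\tau^4\sum y_e^2 .
\end{equation}
For $s=1$, this uses the assumption that all coefficients are $\pm1$.

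For a slot with the inequality $\ell_{j,c}\le\beta$, define
\[
Q=\tau^s\sum|\alpha_{e,c}|^s+s\tau^{s+1}(\beta+\varepsilon/2),
\qquad w=R_c-\frac{Q}{sR_c^{s-1}} .
\]
The coefficients, the degrees and $|\beta|$ are at most $M$. Hence $0<Q\le2\tau^sM^3$, $0<w<R_c$, and
\begin{equation}\label{room}
Q-(s-1)Q^2\ \le\ R_c^s-w^s\ \le\ Q .
\end{equation}

We now use up all but about $Q$ of the slot. Let $c'=2$ if $c=1$, and $c'=1$ otherwise, and let $c''$ be the third color. Add two nodes $j_1,j_2$. Join $j$ to $j_1$ with colors $c,c'$ and weight $w$. Join $j_1$ to $j_2$ with colors $c',c''$ and weight $R_{c'}+R_{c''}$. The second edge fills two slots at $j_1$, which forces nearly all of $w$ onto color $c$.

Do this for every slot with an inequality. Finally, join $z$ to every other node not yet adjacent to it by a \emph{light edge}, with colors $1,2$ and weight $\zeta/M$.

\begin{lemma}\label{encode}
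\begin{enumerate}
\item[(a)] If $|y_e|\le M$ for all $e$, then some splitting respects every slot, except possibly those whose inequality is violated by $y$.
\item[(b)] If the splitting problem is solvable, then some $y$ violates every inequality by at most $\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Split the network edges by (\ref{param}). Put all of each edge $jj_1$ on $c$, and split $j_1j_2$ as $R_{c'}+R_{c''}$. Ignore the light edges for the moment.

If $y$ satisfies the inequality at $(j,c)$, then (\ref{expand}) gives
\[
\sum u_{e,c}^s\le Q-\tfrac s2\tau^{s+1}\varepsilon+(s-1)\tau^4M^3\le Q-(s-1)Q^2 .
\]
For $s=2$, the last step uses $\tau^4M^3+Q^2\le5\tau^4M^6\le\tau^3\varepsilon$. By (\ref{room}), the load of the slot is at most $R_c$.

A slot of a network node with no inequality has load at most $2\tau M^2\le1$. At the nodes $j_1,j_2$, the loads of the colors $c,c',c''$ are at most $R_c,R_{c'},R_{c''}$ by construction. The light edges, split in any way, add at most $\zeta$ to each load.

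(b) Take a splitting that respects all slots, and define $y$ by (\ref{param}). Fix a slot $(j,c)$ with an inequality. The edge $j_1j_2$ puts at most $R_{c''}+\zeta M$ on $c''$, and hence at least $R_{c'}-\zeta M$ on $c'$. The amount $v$ that $jj_1$ puts on $c'$ thus satisfies
\[
v^s\le(R_{c'}+\zeta M)^s-(R_{c'}-\zeta M)^s .
\]
For both values of $s$, this gives $v\le2M\sqrt\zeta=2M\tau^4$. The network edges at $(j,c)$ therefore satisfy
\[
\sum u_{e,c}^s\le(R_c+\zeta M)^s-(w-v)^s\le Q+3\zeta M^2+2Mv\le Q+7M^2\tau^4 .
\]
The last term in (\ref{expand}) is nonnegative, so $\ell_{j,c}(y)\le\beta+\varepsilon/2+7M^2\tau\le\beta+\varepsilon$.
\end{proof}

\subsection{Completing the Proof}

The graph has $O(N)$ nodes and edges. Its weights and the associated instance are computed with $O(N)$ operations, on rationals of $O(L)$ bits. This proves part (a) of the theorem.

If $Cx\le b$ is feasible, then the splitting problem is solvable by (N1) and Lemma \ref{encode}(a). By Lemma \ref{split}(a), the solution is diagonal.

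If $Cx\le b$ is infeasible, then the splitting problem is not solvable, by (N3) and Lemma \ref{encode}(b). The three key slots are critical, by (N2) and Lemma \ref{encode}(a). Every node other than $z$ is adjacent to $z$. The edge $zz'$ has colors $2,3$, and the slots $(z,2)$ and $(z',3)$ are critical. Every other edge at $z$ has colors $1,2$, and the slots $(z,1)$ and $(z,2)$ are critical. By Lemma \ref{split}(b), every node lies in the component of $z$. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. \emph{Theory of Computing}, 8, 2012.
\item P. Danaher, P. Wang, and D. Witten. The joint graphical lasso for inverse covariance estimation across multiple classes. \emph{J. Royal Statistical Society B}, 76, 2014.
\item J. De Loera and S. Onn. All linear and integer programs are slim 3-way transportation programs. \emph{SIAM J. Optimization}, 17, 2006.
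\item M. Ding, R. Kyng, and P. Zhang. Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. arXiv:2201.11587, 2022.
\item P. Erd\H{o}s and H. Sachs. Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl. \emph{Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg}, 12, 1963.
\item P. Flor\'een, M. Hassinen, P. Kaski, and J. Suomela. Tight local approximation results for max-min linear programs. arXiv:0804.4815, 2008.
\item D. Gale. A theorem on flows in networks. \emph{Pacific J. Mathematics}, 7, 1957.
\item A. Itai. Two-commodity flow. \emph{J. ACM}, 25, 1978.
\item J. Mairal, R. Jenatton, G. Obozinski, and F. Bach. Network flow algorithms for structured sparsity. arXiv:1008.5209, 2010.
\item R. Mazumder and T. Hastie. Exact covariance thresholding into connected components for large-scale graphical lasso. \emph{JMLR}, 13, 2012.
\item K. Mohan, P. London, M. Fazel, D. Witten, and S.-I. Lee. Node-based learning of multiple Gaussian graphical models. \emph{JMLR}, 15, 2014. arXiv:1303.5145.
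\item E. Ndiaye, O. Fercoq, A. Gramfort, and J. Salmon. GAP safe screening rules for sparse-group-lasso. arXiv:1602.06225, 2016.
\item D. Pr\r{u}\v{s}a and T. Werner. Universality of the local marginal polytope. \emph{IEEE Trans. Pattern Analysis and Machine Intelligence}, 37, 2015.
\item K. M. Tan, P. London, K. Mohan, S.-I. Lee, M. Fazel, and D. Witten. Learning graphical models with hubs. \emph{JMLR}, 15, 2014.
\item H. Wang, Y. Liu, and Y.-J. Liu. A semismooth Newton-based proximal augmented Lagrangian method for joint estimation of multiple Gaussian graphical models with clustered structure. arXiv:2606.14041, 2026.
\item D. Witten, J. Friedman, and N. Simon. New insights and faster computations for the graphical lasso. \emph{J. Computational and Graphical Statistics}, 20, 2011.
\item S. Yang, Z. Lu, X. Shen, P. Wonka, and J. Ye. Fused multiple graphical lasso. \emph{SIAM J. Optimization}, 25, 2015.
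\item \emph{Solving linear programs in truly matrix multiplication time.} arXiv:2612.24403, 2026.
\item \emph{Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations.} arXiv:2612.15390, 2026.
\end{list}

\end{document}
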